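# Online Pricing for Demand Response with Strategic Users: Preventing Manipulation Doubles the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online pricing for demand response when the users know that the utility is learning from them. In the model of Li, Wang and Zhang, the utility posts one price per slot and regresses a noisy aggregate response on past prices. Under any policy that learns, the only fixed linear responses that patient users could sustain form a supply function equilibrium. Iterated regression does not sustain it: a user gains order $T$ by deviating in a program of $T$ slots. We add one correction term that reduces the gain from every deviation to $O(\log T)$, and we determine exactly what such protection costs. In units where the optimal regret is $2\log T$, holding the gain to $G$, for $\log T\le G\le\sqrt T$, requires regret $4\log(T/G)$ to leading order, and our algorithm attains this. Full protection therefore doubles the regret. In the exceptional case where all users have the same linear cost coefficient, the factor is $3/2$.

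## I. Introduction

A utility that runs a demand response program seldom knows its customers' costs, and it often cannot negotiate with them. Li, Wang and Zhang [1] proposed to replace negotiation by learning. In each slot the utility receives a target, posts a price, and observes the total response. It then refits a line to the history and uses that line for the next price. They report logarithmic regret.

Their users treat each price as given. However, each response is also a data point in the regression, so it moves all later prices. A large user can withhold to raise future prices. It can also deliver more near the end of the program, when the regression has too little time to react.

We ask two questions. Which responses can be stable when users understand the learning rule? How much regret must the utility accept to make them stable? The first answer depends on a particular feature of [1]. Because the target varies, each user traces out a whole supply curve, and regression acts as a supply function auction in which no bids are sent. The second answer is an exact trade-off. The utility pays one logarithmic term early in the program to learn the curve, and an equal term late in the program to keep users on it.

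### A. Literature Review

With nonstrategic responses, logarithmic regret and its sharp constant are classical in adaptive control [2], [3]. Logarithmic regret for demand response appears in [1], [4]. Supply function equilibria are due to Klemperer and Meyer [5]. See [6] for the asymmetric affine case and [7] for demand response with explicit bids.

Patient agents can force linear regret against a full-information benchmark [8]. Güçlü, Bose and Başar [9] find the order of this regret in a quadratic Gaussian game when the agent's manipulation has a budget. Closest in motivation, Jalota, Sun and Azizan [10, Sec. 8.1] show by example that a forward-looking supplier can game their price-learning algorithms, and they leave robust algorithms open.

Another line of work bounds what a patient agent can gain over its best static commitment [11], [12], [13]. The bounds that we know in this line are polynomial in $T$, such as $O(T^{2/3})$ for proportional pacing in budgeted auctions [13]. Those games differ from ours. Here we obtain a logarithmic gain with no manipulation budget, together with the optimal regret constant. We know of no earlier result giving such a trade-off.

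Several tools are borrowed.

- Spreading an accumulated error over the remaining slots is the idea of Jasin's self-adjusting price control [14], where the demand model is known. Keeping cumulative residuals small is also the aim of gradient equilibrium [15].
- The projected regression step and its potential function are standard [16].
- The first half of our lower bound is Rissanen's argument [17].
- The second half uses a likelihood-ratio covariance bound in the style of Chapman and Robbins [18]. Related bounds on the cost of incentives appear in repeated agency [19].

### B. Contribution of this paper

- We give an algorithm with logarithmic regret under which the supply function equilibrium is an $O(\log T)$-Nash equilibrium in total payoff. It uses only one price and one aggregate reading per slot.
- We prove a lower bound for all policies that matches the algorithm, including the leading constant, along the whole trade-off between regret and manipulation.
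- We show that iterated regression without the correction has optimal regret but allows a gain linear in $T$.

Section II gives the model and the main theorem. Section III identifies the equilibrium, Section IV presents the algorithm, and Section V concludes. The longer proofs are in the Appendix.

## II. Model and Problem Formulation

There are $N$ users and $T$ slots, and $T$ is common knowledge. In slot $t$ a target $D_t$ is announced publicly, the utility posts a price $p_t$, and the users simultaneously choose responses $x_i^t\in\mathbb R$. The utility observes
$$Z_t=\sum_i x_i^t+\epsilon_t,$$
where $\epsilon_t\sim\mathcal N(0,\sigma^2)$ is the sum of the users' noises and is independent of all that precedes it. In the notation of [1], $D_t=Yd_t$ and $p_t=N\lambda_t$, with the capacity $Y$ fixed in advance.

Each target is drawn independently of the past from a fixed bounded distribution, with known mean $\bar D$ and standard deviation $\omega>0$. We put $\psi_t=(1,(D_t-\bar D)/\omega)^\top$, so that $\mathbb E\psi_t\psi_t^\top=I$.

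A *policy* specifies, for each $T$, a possibly randomized rule for $p_t$ given $D_t$ and the utility's past observations. The utility commits to its policy.

### A. Utility Cost Model and Regret

As in [1], user $i$ has private cost $\frac12\beta_ix^2+\alpha_ix$ with $\beta_i>0$. The cost of a slot is $1/N$ times the sum of the users' costs and the penalty $\frac12(Z_t-D_t)^2$.

Price-taking users produce
$$Z_t=a+bp_t+\epsilon_t, \tag{1}$$
with $b=\sum_i1/\beta_i$ and $a=-\sum_i\alpha_i/\beta_i$. For any $\theta=(a,b)$ with $b\ge0$, write $c=1+b$ and
$$p_t^\theta=\frac{D_t-a}{c}=v(\theta)^\top\psi_t,\qquad v(\theta)=\frac1c(\bar D-a,\ \omega)^\top .$$
The map $v$ is a diffeomorphism from $\mathbb R\times(0,\infty)$ onto $\mathbb R\times(0,\omega)$.

With price-taking users, the expected slot cost exceeds its minimum by $\frac{bc}{2N}(p_t-p_t^\theta)^2$. The regret of [1] is therefore $\frac{\sigma^2b}{2Nc}$ times the *normalized regret*
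$$R_T(\theta)=\frac{c^2}{\sigma^2}\sum_{t=1}^T\mathbb E_\theta(p_t-p_t^\theta)^2,$$
where $\mathbb E_\theta$ refers to (1).

### B. User Model

Let $\pi_i(p,x)=(p-\alpha_i)x-\frac12\beta_ix^2$. A strategic user maximizes $U_i=\mathbb E\sum_t\pi_i(p_t,x_i^t)$. Its own noise changes this payoff only by a constant.

The *supply function equilibrium* (SFE) is the profile
$$x_i^t=s_i(p_t-\alpha_i),\qquad s_i=\frac{k_i}{1+\beta_ik_i}>0,\qquad k_i=1+\sum_{j\ne i}s_j . \tag{2}$$
Section III shows that it is well defined and explains why it is the right profile to consider. It produces (1) with $\theta^*=(-\sum_is_i\alpha_i,\ \sum_is_i)$. The same observations would come from price takers with coefficients $\alpha_i$ and $1/s_i$, so $R_T(\theta^*)$ is also their normalized regret.

### C. Problem Formulation

A *deviation* of user $i$ is a strategy
$$x_i^t=s_i(p_t-\alpha_i)+h_t,\qquad H:=\mathbb E\sum_th_t^2<\infty .$$
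Here $h_t$ may depend on all cost parameters, the whole past, $D_t$, $p_t$ and private randomness.

The *manipulation gain* $G_T\ge0$ is the supremum, over users $i$ and their deviations, of the increase in $U_i$ when the other users follow (2). Thus the SFE is a $G_T$-Nash equilibrium. The utility wants both $R_T$ and $G_T$ to be small.

### D. Summary of main results

With $\theta^*=(a,b)$, define
$$w_i=(\bar D-a-c\alpha_i,\ \omega)^\top,\qquad\text{so that}\qquad w_i^\top\psi_t=c\,(p_t^{\theta^*}-\alpha_i).$$
Let $r$ be the dimension of the span of $w_1,\dots,w_N$. Then $r=1$ if all $\alpha_i$ are equal, and $r=2$ otherwise.

Our algorithms use an a priori bound $K\ge1$. Put $\Theta=[-K,K]\times[0,K]$, and call a population of users *$K$-bounded* if $\theta^*\in\Theta$ and all $|w_i|\le K$. Throughout, $T$ is sufficiently large. The letter $C$ denotes constants that depend only on $K$, $\sigma$, the target distribution and the population (or $\theta$).

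**Theorem 1.**

*(a) For every $B\in[1,\sqrt T]$ there is a policy such that, for all $\theta\in\Theta$ and all $K$-bounded populations,*
$$R_T(\theta)\le4\log(T/B)+C\sqrt{\log T},\qquad G_T\le C(B+\log T).$$

*(b) There is a policy such that, for all $\theta\in\Theta$ and all $K$-bounded populations with $r=1$,*
$$R_T(\theta)\le3\log T+C\sqrt{\log T},\qquad G_T\le C\log T .$$

*(c) For every policy there is a Lebesgue-null set $\mathcal N\subset\mathbb R\times(0,\infty)$ with the following property. For every population with $\theta^*\notin\mathcal N$, and all large $T$ that are powers of two,*
$$R_T(\theta^*)\ge2\log T+r\max\Big\{0,\ \log\frac{T}{(1+G_T)^2}\Big\}-C\sqrt{\log T}.$$

An exceptional set is unavoidable in (c), since a policy can be tuned to one parameter. Powers of two are used only for a Borel–Cantelli argument. The resulting optimal constants are as follows.

| Requirement on the gain | Optimal $R_T/\log T$ |
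|---|---|
| None | $2$ |
| $O(T^\mu)$ with $0<\mu\le\frac12$, unequal $\alpha_i$ | $4-4\mu$ |
| $O(\log T)$, unequal $\alpha_i$ | $4$ |
| $O(\log T)$, equal $\alpha_i$ | $3$ |

## III. Offline equilibrium solution

Part (a) below is classical [5], [6], and we include a proof for completeness. Part (b) shows that a utility that learns cannot choose which fixed affine responses to sustain.

**Proposition 1.** *(a) The equations for $(s_i)$ in (2) have exactly one positive solution.*

*(b) Suppose $R_T(\theta)=o(T)$ for every $\theta$ in an open set $\mathcal U\subset\mathbb R\times(0,\infty)$. Consider fixed responses $x_j=a_j+b_jp$ with $b_j\ge0$ whose aggregate lies in $\mathcal U$. If no user can gain more than $o(T)$ by changing its strategy, then these responses are the SFE.*

*Proof.* (a) The map $s\mapsto\big(1/(\beta_i+1/k_i(s))\big)_i$ has positive values and sends $\prod_i[0,1/\beta_i]$ continuously into itself. Brouwer's theorem gives a solution. Suppose $s,s'$ are solutions with $\chi=\max_is_i/s_i'>1$. Then $k_i(s)<\chi k_i(s')$, and so $s_i<\chi s_i'$, for every $i$. This is a contradiction.

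(b) Let $k=1+\sum_{j\ne i}b_j$. Since the regret is $o(T)$, user $i$'s average payoff tends to $\mathbb E\pi_i(p,x)$, where $p=v(\theta)^\top\psi_1$ and $x=D_1-\sum_{j\ne i}a_j-kp$. By perturbing $(a_i,b_i)$, the user can move $v(\theta)$ in any direction. The gradient in $v$ must therefore vanish:
$$\mathbb E\,\psi_1\,[x-k(p-\alpha_i-\beta_ix)]=0 .$$
The bracket is a linear function of $\psi_1$, so it is identically zero. Hence $x=k(p-\alpha_i)/(1+\beta_ik)$. As $p$ is not constant, this is (2). ∎

In particular $s_i<1/\beta_i$, so no such policy sustains price taking. What the utility can prevent is further manipulation over time.

## IV. Online strategy and regret analysis

### A. Regret and gain formulation

Suppose that
$$Z_t=a+bp_t+h_t+\epsilon_t. \tag{3}$$
Put $\delta_t=p_t-p_t^\theta$. The utility can observe the *imbalance*
$$e_t=Z_t+p_t-D_t=\bar e_t+\epsilon_t,\qquad \bar e_t=c\delta_t+h_t .$$
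For $w\in\mathbb R^2$ define
$$J(w)=\mathbb E\sum_t\big[\bar e_t^2-h_t^2+2(w^\top\psi_t)\bar e_t\big].$$
When $h\equiv0$, we have $J(0)=\sigma^2R_T(\theta)$. The next lemma shows that $J$ also gives the users' payoffs.

**Lemma 1.** *Let $\theta=\theta^*$ and $q_t=p_t^\theta-\alpha_i$. Put $\pi_t^*=\pi_i(p_t^\theta,s_iq_t)$ and $\rho_i=s_i/(2k_ic)$. Under any deviation of user $i$,*
$$\pi_i(p_t,x_i^t)-\pi_t^*=\rho_i\big[\bar e_t^2-h_t^2+2cq_t\bar e_t\big]-\tfrac12\beta_ih_t^2. \tag{4}$$
*Consequently $U_i=T\,\mathbb E\pi_1^*+\rho_iJ(w_i)-\frac12\beta_iH$.*

*Proof.* From (2), $1-\beta_is_i=s_i/k_i$ and $c=k_i+s_i$. With $q=p-\alpha_i$, expansion gives
$$\pi_i(p,s_iq+h)=\rho_i\big[(cq+h)^2-h^2\big]-\tfrac12\beta_ih^2 .$$
Evaluate this at $(q,h)=(q_t+\delta_t,h_t)$ and at $(q_t,0)$, and subtract. ∎

The first-order part of the payoff depends only on the *account* $S_t=\sum_{\tau\le t}\psi_\tau e_\tau$ at time $T$. The utility should therefore bring this account close to zero by the deadline. It must do so without creating price movements that a user can exploit through the quadratic part.

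### B. Online learning procedure

Let $\ell=\sqrt{\log T}$ and $m_t=T-t+\ell$. The convex functions $\Omega_t$, specified below, determine how much of the account may be left unsettled.

> **Algorithm 1.** Set $\hat\theta_1=(\hat a_1,\hat b_1)=0$, $V_0=\ell I$ and $S_0=0$. For $t=1,\dots,T$:
>
> 1. Compute the correction $\displaystyle\nu_t=\arg\max_{|\nu|\le K}\{2\nu^\top S_{t-1}-m_t|\nu|^2-\Omega_t(\nu)\}$.
> 2. Observe $D_t$, put $u_t=\psi_t^\top\nu_t$, and post $\displaystyle p_t=\frac{D_t-u_t-\hat a_t}{1+\hat b_t}$.
> 3. Observe $Z_t$ and set $S_t=S_{t-1}+\psi_te_t$.
> 4. Put $\phi_t=(1,p_t)^\top$, $V_t=V_{t-1}+\phi_t\phi_t^\top$ and $\xi_t=Z_t-\hat\theta_t^\top\phi_t$. Let $\hat\theta_{t+1}$ be the projection of $\hat\theta_t+V_t^{-1}\phi_t\xi_t$ onto $\Theta$ in the norm $\|z\|_{V_t}=(z^\top V_tz)^{1/2}$.

**General $\alpha_i$.** Given $B$, let $n=B^2/\log^4T$. For all $t$ use
$$\Omega_t(\nu)=\begin{cases}n|\nu|^2,&|\nu|\le B/n,\\ 2B|\nu|-B^2/n,&\text{otherwise.}\end{cases} \tag{5}$$
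Then $\nu_t$ points along $S_{t-1}$ and has length
$$\min\Big\{K,\ \max\Big\{\frac{|S_{t-1}|}{m_t+n},\ \frac{|S_{t-1}|-B}{m_t}\Big\}\Big\}.$$
For small $B$, this is essentially the account divided by the number of slots left.

**Equal $\alpha_i$.** Only one direction of the account matters in this case. Let $t_0=\lfloor T/2\rfloor$ and $z(\theta)=(b\omega,\,-a-b\bar D)^\top$. Let $\hat z$ be the unit vector along $z(\hat\theta_{t_0+1})$, or any unit vector if that is zero. Use
$$\Omega_t(\nu)=\mathbf 1\{t>t_0\}\,\frac{T}{\log T}\,(\hat z^\top\nu)^2 . \tag{6}$$

**Theorem 2.** *Algorithm 1 satisfies Theorem 1(a) with the choice (5), and Theorem 1(b) with the choice (6). Moreover, a deviation of user $i$ gains at most $C(B+\log T)-\frac14\beta_iH$, where $B=1$ in the second case.*

*Sketch of proof (details in Appendices A–C).* The regression residuals $\xi_t$ have total square at most that of $h_t+\epsilon_t$, up to about $2\sigma^2\log T$. The imbalances $e_t=\xi_t-u_t$ have total square at most that of $\xi_t$, up to another $2\sigma^2\log T$. The second inequality has enough slack to cover the linear term of $J$. Chaining the two bounds $J(w)$ for all $|w|\le K$. Taking $w=0$ bounds the regret, and taking $w=\pm w_i$ bounds the gain.

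### C. Iterative linear regression

Setting $\nu_t\equiv0$ gives the regression rule of [1] in recursive form, with the estimates kept in $\Theta$ so that prices stay bounded.

**Theorem 3.** *With $\nu_t\equiv0$, we have $R_T(\theta)\le2\log T+C\sqrt{\log T}$ on $\Theta$. However, $G_T\ge T/C$ for every $K$-bounded population.*

By Proposition 1, this rule sustains no profile of fixed nondecreasing affine responses with aggregate in the interior of $\Theta$. Theorem 1(c) shows that part of the defect is unavoidable: outside the null set, any policy with regret $(2+o(1))\log T$ has $G_T\ge T^{1/2-o(1)}$ along powers of two.

## V. Conclusion

A utility can learn an aggregate response and keep patient users at the supply function equilibrium using posted prices alone. To leading order, this costs twice the regret of learning alone, or $3/2$ times if the $\alpha_i$ coincide. The incentives matter most when some users are large, since $\rho_i$ has order $N^{-2}$ among $N$ comparable users.

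Our guarantee concerns unilateral deviations, and it does not exclude collusive, history-dependent equilibria. We also leave open whether the gain can be made $o(\log T)$ at the same regret.

## Appendix

### A. Preliminaries for proving Theorems 2 and 3

Throughout this subsection, (3) holds with $\theta\in\Theta$ and $H<\infty$. The prices of Algorithm 1 satisfy $|p_t|\le C$, and step 2 gives $\xi_t=e_t+u_t$. Put
$$\Delta_t=(\hat\theta_t-\theta)^\top\phi_t,\qquad \bar\xi_t=\xi_t-\epsilon_t=h_t-\Delta_t,\qquad \eta_t=\phi_t^\top V_t^{-1}\phi_t\le C/\ell .$$
Since $1-\eta_t=\det V_{t-1}/\det V_t$, we have
$$\sum_t\eta_t\le\log\frac{\det V_T}{\det V_0}\le2\log T+C.$$

Projection does not increase the $V_t$-distance to $\theta$. Hence
$$\|\hat\theta_{t+1}-\theta\|_{V_t}^2\le\|\hat\theta_t-\theta\|_{V_{t-1}}^2+\Delta_t^2+2\Delta_t\xi_t+\eta_t\xi_t^2 .$$
Using $\Delta_t+\xi_t=h_t+\epsilon_t$ and summing, we get
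$$\|\hat\theta_{t+1}-\theta\|_{V_t}^2+\sum_{\tau\le t}(1-\eta_\tau)\xi_\tau^2\le\sum_{\tau\le t}(h_\tau+\epsilon_\tau)^2+2K^2\ell . \tag{7}$$
The noise $\epsilon_\tau$ is independent of $(\eta_\tau,\bar\xi_\tau,h_\tau)$. Taking expectations gives
$$\mathbb E\|\hat\theta_{t+1}-\theta\|_{V_t}^2+\mathbb E\sum_{\tau\le t}(1-\eta_\tau)\bar\xi_\tau^2\le H+2\sigma^2\log T+C\ell . \tag{8}$$

**Lemma 2.** *Suppose that the functions $\Omega_t$ and matrices $M_t\succeq m_tI$ are determined before $D_t$ is drawn. Suppose also that $0\le\Omega_1\le\dots\le\Omega_T$, that $\Omega_T(0)=0$, and that $m_t|\nu|^2+\Omega_t(\nu)-\nu^\top M_t\nu$ is convex in $\nu$. Then, for $|w|\le K$,*
$$J(w)\le\sigma^2\Big(2\log T+\mathbb E\sum_t\operatorname{tr}M_t^{-1}\Big)+\mathbb E\,\Omega_T(w)+C\Big(\ell+\frac H\ell\Big).$$

Note that $\sum_t\operatorname{tr}M_t^{-1}\le\sum_t2/m_t\le2\log T+C$ in all cases.

*Proof.* Let $\Omega_0=0$ and
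$$\Phi_t(S)=\max_{|\nu|\le K}\{2\nu^\top S-m_t|\nu|^2-\Omega_t(\nu)\},$$
so that $\Phi_0(0)=0$. By the convexity assumption, the objective at $S=S_{t-1}$ is at most $\Phi_t(S_{t-1})-\|\nu-\nu_t\|_{M_t}^2$ on the ball $|\nu|\le K$. Add $2\nu^\top\psi_te_t$ and maximize over $\nu$ to obtain
$$\Phi_t(S_t)\le\Phi_t(S_{t-1})+2u_te_t+\eta_t'e_t^2,\qquad \eta_t'=\psi_t^\top M_t^{-1}\psi_t\le C/\ell .$$
Using $\nu_t$ as a candidate in $\Phi_{t-1}$ gives
$$\Phi_t(S_{t-1})\le\Phi_{t-1}(S_{t-1})+|\nu_t|^2 .$$
Using $w$ as a candidate in $\Phi_T$ gives
$$\Phi_T(S_T)\ge2w^\top S_T-\ell K^2-\Omega_T(w).$$

Since $\psi_t$ is independent of $(\nu_t,M_t)$, we have $\mathbb E|\nu_t|^2=\mathbb Eu_t^2$ and $\mathbb E\eta_t'=\mathbb E\operatorname{tr}M_t^{-1}$. Also $u_t^2+2u_t\bar e_t=\bar\xi_t^2-\bar e_t^2$. Summing over $t$ and taking expectations therefore gives
$$\mathbb E\sum_t\big[(1-\eta_t')\bar e_t^2+2(w^\top\psi_t)\bar e_t\big]\le\mathbb E\sum_t\bar\xi_t^2+\sigma^2\,\mathbb E\sum_t\operatorname{tr}M_t^{-1}+\ell K^2+\mathbb E\,\Omega_T(w). \tag{9}$$

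For large $T$, both $\eta_t$ and $\eta_t'$ are at most $\frac12$. Then (8), and (9) with $w=0$, give
$$\mathbb E\sum_t(\bar\xi_t^2+\bar e_t^2)\le C(H+\log T). \tag{10}$$
It follows that $\mathbb E\sum_t(\eta_t\bar\xi_t^2+\eta_t'\bar e_t^2)\le C(H/\ell+\ell)$. Adding (9) to (8) at $t=T$ completes the proof. ∎

**Lemma 3.** *Under the assumptions of Lemma 2, and also when $\nu_t\equiv0$, every $t>t_0$ satisfies*
$$\mathbb E|\hat\theta_t-\theta|^2\le C(H+\log T)/T .$$

*Proof.* If $\nu_t\equiv0$, then $\bar e_t=\bar\xi_t$, and (10) follows from (8). In both cases, therefore, $\mathbb E\sum_t\delta_t^2\le C(H+\log T)$. With $\phi_\tau^\theta=(1,p_\tau^\theta)^\top$,
$$V_{t-1}\succeq\frac12\sum_{\tau\le t_0}\phi_\tau^\theta(\phi_\tau^\theta)^\top-\Big(\sum_{\tau\le t_0}\delta_\tau^2\Big)I .$$
The vectors $\phi_\tau^\theta$ are i.i.d. and bounded, and their second moment matrix is positive definite. By the Chebyshev and Markov inequalities, $V_{t-1}\succeq(T/C)I$ except with probability $C(H+\log T)/T$. Use (8) on this event, and the boundedness of $\Theta$ on its complement. ∎

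**Lemma 4.** *Under the assumptions of Lemma 2, consider a $K$-bounded population. Suppose $\mathbb E\,\Omega_T(\pm w_i)\le C(B+H/\ell)$ under every deviation of user $i$, including $h\equiv0$. Then each such deviation gains at most $C(B+\log T)-\frac14\beta_iH$.*

*Proof.* Lemma 2 gives $J(\pm w_i)\le C(B+\log T+H/\ell)$. Since $\ell\to\infty$, Lemma 1 gives, for large $T$,
$$U_i\le T\,\mathbb E\pi_1^*+C(B+\log T)-\tfrac14\beta_iH .$$
When $h\equiv0$ we have $J(0)\ge0$, so
$$J(w_i)=2J(0)-J(-w_i)\ge-C(B+\log T).$$
The payoff without deviation is thus at least $T\,\mathbb E\pi_1^*-C(B+\log T)$. Subtracting proves the claim. ∎

### B. Proof of Theorem 2 with equal $\alpha_i$

For the choice (6), Lemma 2 applies with
$$M_t=m_tI+\mathbf 1\{t>t_0\}\frac{T}{\log T}\hat z\hat z^\top .$$
Here
$$\sum_t\operatorname{tr}M_t^{-1}=\sum_t\frac1{m_t}+\sum_{t\le t_0}\frac1{m_t}+\sum_{t>t_0}\frac1{m_t+T/\log T}\le\log T+\log\log T+C .$$
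Taking $w=0$ and $h\equiv0$ gives $R_T(\theta)\le3\log T+C\ell$.

Now let all $\alpha_i$ equal $\alpha$. At $\theta^*$ we have $a=-b\alpha$ and $w_i=(\bar D-\alpha,\omega)^\top$. Hence $z(\theta^*)$ is nonzero and orthogonal to $w_i$. Since $z$ is linear,
$$|\hat z^\top w_i|\le K\Big|\hat z-\frac{z(\theta^*)}{|z(\theta^*)|}\Big|\le C|\hat\theta_{t_0+1}-\theta^*| .$$
Lemma 3 gives $\mathbb E\,\Omega_T(\pm w_i)\le C(1+H/\log T)$. Lemma 4 with $B=1$ finishes the proof. ∎

### C. Proof of Theorem 2 with general $\alpha_i$

For the choice (5), Lemma 2 applies with $M_t=m_tI$. Since $\Omega_T(\pm w_i)\le2BK$, Lemma 4 gives the bound on the gain.

For the regret, let $h\equiv0$. Lemma 2 gives $R_T(\theta)\le4\log T+C\ell$, which suffices when $B\le\log^4T$. Assume from now on that $B>\log^4T$. Then $B/n=\log^2T/\sqrt n<1\le K$.

Consider the auxiliary algorithm with $\Omega_t(\nu)=n|\nu|^2$. By Lemma 2 with $M_t=(m_t+n)I$, its regret is at most
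$$2\log T+2\log(1+T/n)+C\ell\le4\log(T/B)+C\ell .$$
Run both algorithms on the same targets and noises. Put $\nu_t^0=S_{t-1}/(m_t+n)$. Both choose $\nu_t=\nu_t^0$ as long as $|\nu_t^0|\le B/n$. Prices are bounded, so it suffices to show that this inequality holds for all $t\le T$ with probability $1-C/T$.

For the algorithm with (5), define the martingale
$$X_t=\sum_{\tau<t}\frac{\psi_\tau\epsilon_\tau+(I-\psi_\tau\psi_\tau^\top)\nu_\tau}{m_{\tau+1}+n},$$
and note that $\sum_{t\le T}(m_t+n)^{-2}\le1/n$. With probability at least $1-C/T$, the following three bounds hold.

1. $\max_t\epsilon_t^2\le4\sigma^2\log T$, by a union bound.
2. $2\sum_t\Delta_t\epsilon_t\le\frac12\sum_t\Delta_t^2+4\sigma^2\log T$, by Markov's inequality for the mean-one variable $\exp\sum_t\big(\frac{\Delta_t\epsilon_t}{2\sigma^2}-\frac{\Delta_t^2}{8\sigma^2}\big)$.
3. $\max_t|X_t|\le C\sqrt{(\log T)/n}$, by the Azuma–Hoeffding inequality for sub-Gaussian increments and a union bound.

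Since $\xi_t=\epsilon_t-\Delta_t$, inequality (7) implies
$$\sum_t\Delta_t^2\le2\sum_t\Delta_t\epsilon_t+\sum_t\eta_t\xi_t^2+2K^2\ell .$$
As $|\Delta_t|\le C$, the first two bounds give $\sum_t\Delta_t^2\le C\log^2T$.

We now argue by induction on $t$. If $\nu_\tau=\nu_\tau^0$, then $e_\tau=\epsilon_\tau-\Delta_\tau-\psi_\tau^\top\nu_\tau$ gives
$$(m_{\tau+1}+n)(\nu_{\tau+1}^0-\nu_\tau^0)=\psi_\tau\epsilon_\tau+(I-\psi_\tau\psi_\tau^\top)\nu_\tau-\psi_\tau\Delta_\tau .$$
If this holds for all $\tau<t$, then summation and the Cauchy–Schwarz inequality give
$$|\nu_t^0|\le|X_t|+C\Big(\frac1n\sum_\tau\Delta_\tau^2\Big)^{1/2}\le\frac{C\log T}{\sqrt n}\le\frac Bn .$$
Thus $\nu_t=\nu_t^0$, which completes the induction. ∎

### D. Proof of Theorem 3

Here $\bar e_t=\bar\xi_t$. The regret bound follows from (8) with $H=0$ and $\eta_t\le C/\ell$.

For the gain, fix a user $i$ and $\kappa\in(0,\frac14)$. Let $h_t=s_iq_t/(\beta_ik_i)$ in the last $\lceil\kappa T\rceil$ slots, and let $h_t=0$ before. Then $H\le C\kappa T$, and the payoffs in earlier slots are unchanged.

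By (4), in each of the last slots the deviation earns at least
$$\pi_t^*+\frac{s_i^2q_t^2}{2\beta_ik_i^2}-C|\delta_t| .$$
Without the deviation, the user earns at most $\pi_t^*+C|\delta_t|$. In both runs $|\delta_t|\le C|\hat\theta_t-\theta^*|$. By Lemma 3,
$$G_T\ge\lceil\kappa T\rceil\Big(\frac{s_i^2\,\mathbb Eq_1^2}{2\beta_ik_i^2}-C\sqrt{\kappa+\frac{\log T}{T}}\Big).$$
Since $\mathbb Eq_1^2\ge\omega^2/c^2>0$, a small fixed $\kappa$ proves the claim. ∎

### E. Proof of Theorem 1(c)

Write $R_T=R'+R''$ for the contributions of the slots $t\le t_0$ and $t>t_0$. We bound the two parts separately.

**Step 1: the cost of learning.** We show that $R'(\theta)\ge2\log T-C\log\log T$ for almost every $\theta$ and all large powers of two.

Let $P_\theta$ be the law of the first $t_0$ slots under (1). Let $Q$ be their law when the same policy instead receives $Z_t\sim\mathcal N(D_t-p_t,\sigma^2)$. The law $Q$ does not depend on $\theta$, and the chain rule gives
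$$\mathrm{KL}(P_\theta\|Q)=R'(\theta)/2 .$$

Let $\mathcal A_\theta$ be the event that
$$\sum_{t\le t_0}(p_t-p_t^\theta)^2\le\log^2T\qquad\text{and}\qquad\sum_{t\le t_0}\psi_t\psi_t^\top\succeq\frac T4I .$$
If one history lies in both $\mathcal A_\theta$ and $\mathcal A_{\theta'}$, then $|v(\theta)-v(\theta')|^2\le16\log^2T/T$. Integrating in the coordinates $v=v(\theta)$, Fubini's theorem gives
$$\int Q(\mathcal A_\theta)\,dv\le\frac{16\pi\log^2T}{T}.$$
So $Q(\mathcal A_\theta)>\log^4T/T$ only on a set of $v$-measure at most $16\pi/\log^2T$. These measures are summable over powers of two. By the Borel–Cantelli lemma, for $\theta$ outside a null set $\mathcal N$, we have $Q(\mathcal A_\theta)\le\log^4T/T$ for all large powers of two.

Fix such $\theta$ and $T$. We may assume $R'(\theta)\le2\log T$. The Markov and Chebyshev inequalities then give $P_\theta(\mathcal A_\theta)\ge1-C/\log T$. By the data-processing inequality,
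$$\frac{R'(\theta)}2\ge P_\theta(\mathcal A_\theta)\log\frac1{Q(\mathcal A_\theta)}-\log2\ge\log T-C\log\log T .$$

**Step 2: the cost of incentives.** Let $\theta=\theta^*$. If $R_T(\theta)>4\log T$, the theorem is immediate. If $G_T=\infty$, it follows from Step 1. Assume that neither holds, and put
$$n=(G_T+\log T)^2,\qquad g_t=\frac{\mathbf 1\{t>t_0\}}{T-t+n},\qquad \Lambda=\sum_tg_t\ge\log\frac{T}{2n}.$$
Then $\sum_{\tau<t}g_\tau^2\le g_t$ and $\sum_tg_t^2\le2/n$.

For a unit vector $f\in\mathbb R^2$, let user $i$ deviate by
$$h_t=\sqrt n\,g_t\,f^\top\psi_t .$$
This deviation has $H\le2$. Write $\mathbb E^f$ for expectation under the deviation and $\mathbb E$ for expectation without it. The law of what the utility observes does not depend on which user deviates.

Let $W_t=\sum_{\tau<t}g_\tau\psi_\tau\epsilon_\tau$, defined in the run without deviation. The likelihood ratio of the utility's history up to the posting of $p_t$ is
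$$L_t=e^{\zeta_t-\Sigma_t/2},\qquad \zeta_t=\frac{\sqrt n}{\sigma^2}f^\top W_t,\qquad \Sigma_t=\frac1{\sigma^2}\sum_{\tau<t}h_\tau^2\le Cng_t\le C .$$
Given the targets, $\zeta_t\sim\mathcal N(0,\Sigma_t)$. Hence
$$\mathbb E(L_t-1-\zeta_t)^2=\mathbb E\big(e^{\Sigma_t}-1-\Sigma_t\big)\le Cn^2g_t^2 . \tag{11}$$

The deviation changes the expected final account by
$$\Gamma=\mathbb E^fS_T-\mathbb ES_T=\sqrt n\,\Lambda f+c\sum_t\mathbb E\big[(L_t-1)\delta_t\psi_t\big].$$
Define the matrix $A=c\,\sigma^{-2}\sum_t\mathbb E[\delta_t\psi_tW_t^\top]$, which depends on neither $f$ nor $i$. Replace $L_t-1$ by $\zeta_t$ in $\Gamma$. By (11), the Cauchy–Schwarz inequality and $\sum_t\mathbb E\delta_t^2\le C\log T$,
$$\big|\Gamma-\sqrt n\,(\Lambda I+A)f\big|\le C\sqrt{n\log T}. \tag{12}$$

Apply Lemma 1 to both runs, and discard the nonnegative term $\mathbb E^f\sum_t\bar e_t^2$. This gives
$$G_T\ge\rho_i\big(2w_i^\top\Gamma-H-\sigma^2R_T(\theta)\big)-\tfrac12\beta_iH .$$
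Therefore $w_i^\top\Gamma\le C(G_T+\log T)=C\sqrt n$. Together with (12), this shows that for every user $i$ and every unit vector $f$,
$$w_i^\top(\Lambda I+A)f\le C\sqrt{\log T}.$$

Let $\Pi$ be the orthogonal projection onto the span of the $w_i$, which has rank $r$. The last bound implies $\|\Pi(\Lambda I+A)\|\le C\sqrt{\log T}$. Take the trace, and use $W_t=0$ for $t\le t_0$:
$$r\Lambda-C\sqrt{\log T}\le-\frac c{\sigma^2}\sum_{t>t_0}\mathbb E\big[\delta_t\,W_t^\top\Pi\psi_t\big]\le\frac{R''}2+\frac1{2\sigma^2}\sum_t\mathbb E(W_t^\top\Pi\psi_t)^2 .$$
Since $\psi_t$ is independent of $W_t$,
$$\mathbb E(W_t^\top\Pi\psi_t)^2=\mathbb E|\Pi W_t|^2=r\sigma^2\sum_{\tau<t}g_\tau^2\le r\sigma^2g_t .$$
We conclude that $R''\ge r\Lambda-C\sqrt{\log T}$. Since $n\le(1+G_T)^2\log^2T$,
$$R''\ge r\log\frac{T}{(1+G_T)^2}-C\sqrt{\log T}.$$
Also $R''\ge0$. Adding the bound of Step 1 proves the theorem. ∎
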